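# The optimal variance term in hazard regression with the Laguerre basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel and Comte bound the risk of a least squares hazard rate estimator, built from $n$ right-censored observations, by a squared bias plus a multiple of $T_m/n$, where $T_m$ is a trace and $m$ is the dimension of the model. We determine how far this variance term can be lowered, for the Laguerre basis and bounded hazard rates. For fixed $m$ and any constant $K\ge1$ in front of the squared bias, we find the exact local asymptotic minimax variance term at each hazard of the model, and one data-driven estimator which attains it. For $K=1$, it is an explicit integral of log-determinants. It is strictly smaller than $T_m$ at every nonzero hazard of the model, and for $m\ge2$ the ratio can be arbitrarily small. For a given hazard of the model and a given $K$, however, the gain is bounded uniformly in $m$ and in the censoring law. We compute its limit when $K=1$, the follow-up is bounded and the hazard is positive. Lastly, a non asymptotic lower bound shows that the factor of $T_m$ cannot be less than one when $m$ grows slowly enough with $n$.

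**Keywords.** Hazard rate. Laguerre basis. Minimax lower bound. Oracle inequality. Right censoring.

## 1. Introduction

We observe $n$ independent copies $(Z_i,\delta_i)$ of
$$Z=X\wedge C,\qquad \delta=\mathbf 1_{\{X\le C\}},$$
where the lifetime $X$ and the censoring time $C$ are independent and nonnegative. We want to estimate the hazard rate $\lambda$ of $X$ in the norm $\|t\|_{S_Z}^2=\int t^2S_Z$, where $S_Z(x)=\mathbb P(Z>x)$. Let
$$S_m=\{x\mapsto p(x)e^{-x}:\ p \text{ a polynomial of degree}<m\}.$$
This space is spanned by the Laguerre functions $\varphi_0,\dots,\varphi_{m-1}$, which are orthonormal in $\mathbb L^2(\mathbb R^+)$ and bounded by $\sqrt2$. Set $\Psi_m[w]=(\int\varphi_j\varphi_k\,wS_Z)_{j,k<m}$, $\Psi_m=\Psi_m[1]$, and
$$B_m=\inf_{t\in S_m}\|t-\lambda\|_{S_Z}^2,\qquad T_m=\mathrm{Tr}(\Psi_m^{-1}\Psi_m[\lambda]).$$

Least squares estimation of $\lambda$ on a compact set was studied by Plancade (2011) and Comte *et al.* (2011). Brunel and Comte (2021) remove the compactness assumption. Under a stability condition $\|\Psi_m^{-1}\|_{\rm op}\lesssim n/\log n$, their estimator satisfies
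$$\mathbb E\|\tilde\lambda_m-\lambda\|_{S_Z}^2\le\Big(1+\frac{c}{\log n}\Big)B_m+8\,\frac{T_m}{n}+\frac{c'}{n}.\tag{1}$$
For fixed $m$, their proof gives $O(n^{-2})$ in place of $c'/n$. They stress two features of (1): the constant in front of $B_m$ is nearly one, and the variance is measured by $T_m$.

Earlier results suggest that only the factor 8 can be improved. The trace $T_m$ is a sandwich variance, as in the theory of misspecified survival models of Hjort (1992). Such variances are efficiency bounds for estimating a projection, see Chamberlain (1987). In regression, Tsybakov (2003) proves that the order $m/n$ is optimal, and Saumard (2012) finds the first order of the excess risk of least squares under heteroscedastic noise. Mourtada (2022) shows that least squares is asymptotically minimax, with the exact constant, given an upper bound on the noise variance; the least favourable noise is then homoscedastic. Estimators taking values outside the model can improve on least squares for unfavourable designs, see Vaškevičius and Zhivotovskiy (2023) and Mourtada *et al.* (2021). These last results concern worst-case orders of magnitude. To our knowledge, the best variance term at a given law has not been determined.

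In this work, we show that it is not the trace. For fixed $m$, at a hazard in $S_m$, and with constant exactly one in front of $B_m$, the best term is $W_m/n$, where
$$W_m=\frac2\pi\int_0^\infty\log\frac{\det\Psi_m}{\det\Psi_m\big[u^2/(u^2+\lambda^2)\big]}\,du\;-\;T_m .\tag{2}$$
At every nonzero hazard of the model, $W_m<T_m$. The improved inequality holds uniformly over classes of bounded hazards with no smoothness assumption, so it is not a superefficiency phenomenon. We also treat every constant $K\ge1$ in front of $B_m$, and we bound the possible gain in large dimension.

Several tools are classical. Matching a linear rule with a nearly Gaussian prior goes back to Pinsker (1980), and we use the van Trees inequality as in Gill and Levit (1995). Minimizing a variance under an operator constraint is the principle of mixed $H^2/H^\infty$ estimation, see Hassibi *et al.* (1999). Related bias-variance programs appear in Eldar *et al.* (2004) and Armstrong and Kolesár (2021). Our limit as $m\to\infty$ follows the recurrence matrix approach of Breuer and Duits (2017).

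Section 2 treats a fixed dimension and gives examples. Section 3 deals with large dimensions. Section 4 contains concluding remarks, and all proofs are gathered in Section 5.

## 2. Optimal variance term in fixed dimension

We first fix the notation. The variables $X$ and $C$ may be infinite, with $\delta=0$ if $Z=\infty$. This is convenient because the hazards in $S_m$ are integrable. Let $\tau\le\infty$ be the right endpoint of the law of $C$. The values of $\lambda$ beyond $\tau$ do not affect the data or the loss, so $X$ can be taken finite when $C$ is bounded.

For $b\ge1$, let $\mathcal P_b$ be the set of laws $\theta$ of $(X,C)$ such that
$$\lambda\le b,\qquad \mathbb P(C\ge1/b)\ge1/b .$$
It is compact for convergence in distribution on $[0,\infty]^2$. All laws below belong to some $\mathcal P_b$. A law is *well specified* if $B_m=0$. We denote by $U(\theta,\rho)$ the set of laws with the same censoring distribution as $\theta$ and with a hazard $\lambda'$ such that $|\lambda'-\lambda|\le\rho\lambda$.

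Let $\mathbb H=\mathbb L^2(S_Z(x)dx)$. It contains $\lambda$, since $\|\lambda\|_{S_Z}^2\le b$, and $\bigcup_mS_m$ is dense in it. Let $P_m$ be the orthogonal projection of $\mathbb H$ on $S_m$. We write $P=P_m$ and $Q=I-P$. A bounded function is identified with its multiplication operator, and $\|\cdot\|_{\rm F}$ is the Frobenius (Hilbert–Schmidt) norm. Thus $T_m=\mathrm{Tr}(P\lambda P)$. For $K\ge1$, the regret of an estimator is
$$R_{n,K}(\hat\lambda,\theta)=n\big(\mathbb E_\theta\|\hat\lambda-\lambda\|_{S_Z}^2-KB_m\big),$$
where $\lambda$, $S_Z$ and $B_m$ are those of $\theta$.

### 2.1. Definition of the variance term

Let $\mathcal A_K$ be the set of bounded operators $A$ on $\mathbb H$ such that $\|f-Af\|_{S_Z}^2\le K\|Qf\|_{S_Z}^2$ for all $f\in\mathbb H$. Define
$$W_{m,K}=\inf_{A\in\mathcal A_K}\|A\sqrt\lambda\|_{\rm F}^2 .\tag{3}$$
To interpret (3), think of the data as an observation of $\lambda$ with a noise whose covariance operator is $\lambda/n$. Applying $A$ gives the bias $\lambda-A\lambda$ and the variance $\|A\sqrt\lambda\|_{\rm F}^2/n$. Least squares is the choice $A=P$. But the noises in $S_m$ and in its orthogonal complement are correlated, and rotating the residual can reduce the variance without changing the norm of the bias.

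**Proposition 2.1.** *For every law in $\mathcal P_b$, $W_{m,1}$ is equal to the quantity $W_m$ in (2). Moreover $W_{m,K}\le W_m\le T_m$, and $W_m=T_m$ if and only if $\lambda$ is a.e. constant on $[0,\tau)$.*

A nonzero element of $S_m$ is not constant on any interval. Hence $W_m<T_m$ at every well specified law with $\|\lambda\|_{S_Z}>0$.

### 2.2. Lower bound for the integrated risk

**Theorem 2.1.** *Fix $m$, $K\ge1$ and a well specified law $\theta$. If $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat\lambda}\ \sup_{\theta'\in U(\theta,\rho_n)}R_{n,K}(\hat\lambda,\theta')\ge W_{m,K}(\theta),\tag{4}$$
*where the infimum is over all estimators. If $K=1$ and the estimators must take their values in $S_m$, then (4) holds with $T_m(\theta)$ on the right-hand side.*

The bound holds even if the censoring law is known. Its second part shows that, for $K=1$, any improvement on the trace must leave the model.

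### 2.3. An estimator attaining the bound

Set $N=m+\lfloor\sqrt{\log n}\rfloor$, $n_1=\lceil n^{4/5}\rceil$ and $\eta=n^{-1/4}$. The first $n_1$ observations form a pilot sample.

1. Orthonormalize $\varphi_0,\dots,\varphi_{N-1}$, in this order, for the scalar product $n_1^{-1}\sum_{i\le n_1}\int_0^{Z_i}s(x)t(x)dx$. This gives a column vector of functions $\hat e=(\hat e_j)_{j<N}$. The pilot least squares estimator on $S_m$ is
$$\check\lambda=\sum_{j<m}\Big(\frac1{n_1}\sum_{i\le n_1}\delta_i\hat e_j(Z_i)\Big)\hat e_j .$$

2. Put $\zeta_i=\delta_i\hat e(Z_i)-\int_0^{Z_i}\hat e\,\check\lambda$, and let $\widehat\Sigma$ be the empirical covariance matrix of $\zeta_1,\dots,\zeta_{n_1}$.

3. Let $Q_0$ be the projection of $\mathbb R^N$ on its last $N-m$ coordinates. Let $\widehat A$ be the solution of least Frobenius norm of the convex program
$$\text{minimize }\ \mathrm{Tr}(A\widehat\Sigma A^*)\quad\text{subject to}\quad (I-A)^*(I-A)\preceq KQ_0 .\tag{5}$$

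4. With $A_n=(1-\eta)\widehat A+\eta I$, define
$$\lambda_n^\star=\check\lambda+\hat e^{\,*}A_n\,\frac1{n-n_1}\sum_{i>n_1}\zeta_i .$$

We set $\lambda_n^\star=0$ if the Gram matrix of step 1 has an eigenvalue smaller than $1/n$. The estimator depends only on the data, $m$ and $K$.

**Theorem 2.2.** *Fix $m$, $K\ge1$ and $b$, and let $\theta_n\to\theta$ in $\mathcal P_b$. If $\theta$ is well specified, then*
$$\limsup_{n\to\infty}R_{n,K}(\lambda_n^\star,\theta_n)\le W_{m,K}(\theta).$$
*Otherwise, $R_{n,K}(\lambda_n^\star,\theta_n)\to-\infty$.*

So the minimax regret in (4) converges to $W_{m,K}(\theta)$. We also obtain all the possible continuous variance terms.

**Corollary 2.1.** *Fix $m$ and $K\ge1$. Let $V$ be a real functional which is continuous on each $\mathcal P_b$. There exist estimators such that*
$$\mathbb E_\theta\|\hat\lambda_n-\lambda\|_{S_Z}^2\le KB_m+\frac{V(\theta)+o(1)}{n}\quad\text{uniformly on each }\mathcal P_b\tag{6}$$
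*if and only if $V\ge W_{m,K}$ at every well specified law. In that case, $\lambda_n^\star$ satisfies (6).*

For $K=1$, one can take $V=T_m$. One can also take for $V$ the right-hand side of (2), with $\lambda$ replaced by $(P\lambda)_+$ in both terms and $S_Z$ unchanged. This functional is continuous by dominated convergence, and it is optimal at all well specified laws at once.

### 2.4. Examples

Take $m=1$, $\lambda(x)=\beta e^{-x}$ and no censoring. As $\beta\to0$, we have $T_1/\beta\to2/3$ and
$$\frac{W_1}{\beta}\to-\frac2\pi\int_0^\infty\log\big(u^2\log(1+u^{-2})\big)du-\frac23 .$$
Numerically, this limit is about $0.52$. The Cramér–Rao bound, which assumes that the model is true, gives $1/2$.

The ratio $W_m/T_m$ can be much smaller when few individuals have a long follow-up.

**Proposition 2.2.** *Let $m\ge2$, $\lambda(x)=xe^{-x}$ and $0<\epsilon\le1/2$. Let $C=1$ with probability $\epsilon^{2m-1/2}$, and $C=\epsilon$ otherwise. This law is well specified, and $W_m\le c_m\sqrt\epsilon\;T_m$, where $c_m$ depends only on $m$.*

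## 3. Models of large dimension

In this section, we fix a nonzero nonnegative $\lambda\in S_{m_0}$ and take $m\ge m_0$. The censoring law is arbitrary, with $\mathbb P(C>0)>0$. The function $\omega\mapsto\lambda(\tan^2(\omega/2))$, extended by zero at $\omega=\pi$, is smooth, even and $2\pi$-periodic. We write it as $\sum_{k\ge0}a_k\cos k\omega$ and set
$$c(\lambda)=\sum_{k\ge1}k|a_k|<\infty .$$

**Proposition 3.1.** *(i) For every censoring law, $T_m\to\infty$ as $m\to\infty$. For all $m\ge m_0$ and $K\ge1$,*
$$0<T_m-W_{m,K}\le2\sqrt K\,c(\lambda).$$

*(ii) Assume that $\tau<\infty$ and $\lambda>0$ on $[0,\tau]$. Put $\ell(\omega)=\lambda(\tau(1+\cos\omega)/2)$. Then*
$$\lim_{m\to\infty}(T_m-W_m)=\frac1{2\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{D(\ell(\omega),\ell(\omega'))}{|e^{i\omega}-e^{i\omega'}|^2}\,d\omega\,d\omega',\tag{7}$$
*where $D(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}$.*

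The limit (7) depends on the censoring law only through $\tau$.

Proposition 3.1 concerns constants obtained by letting $n\to\infty$ first. The next bound is non asymptotic, so $m$ may depend on $n$.

**Theorem 3.1.** *Assume that $\rho:=\pi(2m^3\|\Psi_m^{-1}\|_{\rm op}/n)^{1/2}\le1/2$, and set $\gamma=\exp(\rho(2+\int_0^\tau\lambda))$. For every $K\ge1$ and every estimator $\hat\lambda$,*
$$\sup_{\theta'\in U(\theta,\rho)}R_{n,K}(\hat\lambda,\theta')\ge\gamma^{-2}T_m-1-3\gamma\sqrt K\,c(\lambda).\tag{8}$$
*In particular, let $m=m_n\to\infty$ with $m^3\|\Psi_m^{-1}\|_{\rm op}=o(n)$, and fix $\kappa<1$, $K\ge1$ and $c'$. For large $n$, no estimator has a risk bounded by $KB_m+(\kappa T_m+c')/n$ at all laws of $U(\theta,1/2)$.*

Thus the factor 8 in (1) cannot be replaced by a number smaller than one. This remains true if the estimator is changed and the two other constants are increased.

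## 4. Concluding remarks

The trace of Brunel and Comte (2021) plays two different roles. In fixed dimension, it is not optimal at any nonzero hazard of the Laguerre model, and it can be too large by any factor. For a fixed hazard of the model and a growing dimension, it cannot be improved to first order.

Our upper bound is asymptotic and requires a fixed $m$. The tuning of $\lambda_n^\star$ was chosen for the proof, and we have not tested it on finite samples. The condition on $m$ in Theorem 3.1 contains a factor $m^3$ which is absent from the stability condition of (1). We do not treat the analogue of (7) for $\tau=\infty$, nor the selection of $m$.

## 5. Proofs

Unless stated otherwise, norms and scalar products of functions are those of $\mathbb H$. If $F\supset S_m$ is a closed subspace, with orthogonal projection $P_F$, then
$$A\in\mathcal A_K\ \Longrightarrow\ P_FAP_F\in\mathcal A_K .\tag{9}$$
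Indeed,
$$\|f-P_FAP_Ff\|^2\le K\|QP_Ff\|^2+\|f-P_Ff\|^2\le K\|Qf\|^2 .$$
For the same reason, an operator on $F$ which satisfies the constraint on $F$ belongs to $\mathcal A_K$ once extended by zero.

### 5.1. Proof of Proposition 2.1

Keep $\mathbb H$ fixed, and replace $\lambda$ in (2) and (3) by a bounded function $\sigma\ge0$. Quantity (3) is nondecreasing in $\sigma$. Quantity (2) is continuous under uniform convergence, because its integrand lies between $0$ and $m\log(1+\|\sigma\|_\infty^2/u^2)$. By approximation from above and below, it is enough to treat a function $\sigma$ taking finitely many values.

Let $F$ be spanned by the functions $t\mathbf 1_E$, where $t\in S_m$ and $E$ is a level set of $\sigma$. This space is finite dimensional, contains $S_m$ and is invariant under $\sigma$. Since $\|P_FAP_F\sqrt\sigma\|_{\rm F}\le\|A\sqrt\sigma\|_{\rm F}$, (9) allows us to work in $F$. Let $\Sigma$ be the restriction of $\sigma$ to $F$. With $L=I-A$, we must minimize $\mathrm{Tr}((I-L)\Sigma(I-L)^*)$ over the compact set $\{L^*L\preceq Q\}$. By continuity, we may assume that $\Sigma$ is invertible.

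Write the polar decomposition $\Sigma Q=OY$, with $Y=(Q\Sigma^2Q)^{1/2}$ and $O^*O=Q$. We have $Q\Sigma^2Q\succeq(Q\Sigma Q)^2$, and the square root is operator monotone. Hence $\Gamma:=Y-Q\Sigma Q\succeq0$. Every admissible $L$ satisfies $L=LQ$, so $\mathrm{Tr}(L\Sigma)=\mathrm{Tr}(LYO^*)$ and
$$\begin{aligned}\mathrm{Tr}\big((I-L)\Sigma(I-L)^*\big)&=\mathrm{Tr}\,\Sigma-\mathrm{Tr}\,Y+\mathrm{Tr}\big((L-O)Y(L-O)^*\big)-\mathrm{Tr}(\Gamma L^*L)\\&\ge\mathrm{Tr}\,\Sigma-\mathrm{Tr}\,Y-\mathrm{Tr}\,\Gamma .\end{aligned}$$
Equality holds for $L=O$. The minimum is therefore $2(\mathrm{Tr}\,\Sigma-\mathrm{Tr}\,Y)-\mathrm{Tr}(P\Sigma P)$.

Jacobi's identity for complementary minors, applied to $I+\Sigma^2/u^2$, gives
$$\frac{\det(I+Y^2/u^2)}{\det(I+\Sigma^2/u^2)}=\det\Big(P(I+\Sigma^2/u^2)^{-1}P\big|_{S_m}\Big)=\frac{\det\Psi_m[u^2/(u^2+\sigma^2)]}{\det\Psi_m}.$$
Taking logarithms and using $\int_0^\infty\log(1+s^2/u^2)du=\pi s$ for $s\ge0$, we get (2).

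Now set $g_u=-\log(1+\lambda^2/u^2)$. The same integral turns (2) into
$$T_m-W_m=\frac2\pi\int_0^\infty\Big(\log\frac{\det\Psi_m[e^{g_u}]}{\det\Psi_m}-\mathrm{Tr}(Pg_uP)\Big)du .\tag{10}$$
In an orthonormal basis $(e_j)$ of $S_m$ which diagonalizes $Pe^{g_u}P$, the integrand is
$$\sum_j\Big(\log\int e^{g_u}e_j^2S_Z-\int g_ue_j^2S_Z\Big).$$
Each $e_j^2S_Z$ is a probability density which is positive a.e. on $[0,\tau)$. By Jensen's inequality, the sum is nonnegative, and it vanishes exactly when $\lambda$ is a.e. constant there. Finally, $W_{m,K}\le W_{m,1}$ because $\mathcal A_1\subset\mathcal A_K$. □

### 5.2. Proof of Theorem 2.1

Let $q$ be an even $C^1$ density supported by $[-a,a]$, with Fisher information $1$ and variance $v$. We can make $v$ arbitrarily close to $1$: multiply the square root of the Gaussian density by a smooth cutoff, then square, normalize and rescale. The choice $q(x)=\pi^{-1}\cos^2(x/2)$ has $a=\pi$ and $v\le2$.

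**Lemma 5.1.** *Let $\theta$ be well specified. Let $h_1,\dots,h_r$ satisfy $a\sum_j|h_j|\le\rho\sqrt n\,\lambda$ on $[0,\tau)$, with $\rho\le1/2$. Define $h:\mathbb R^r\to\mathbb H$ by $h\xi=\sum_j\xi_jh_j$. Set $J=(\int h_jh_kS_Z/\lambda)_{j,k}$ and $\gamma=\exp(\rho(2+\int_0^\tau\lambda))$. For every estimator,*
$$\sup_{\theta'\in U(\theta,\rho)}R_{n,K}(\hat\lambda,\theta')\ge\gamma^{-2}\,\mathrm{Tr}\big(h(I+J)^{-1}h^*\big)-\gamma Kv\|Qh\|_{\rm F}^2 .$$

*Proof of Lemma 5.1.* Draw the $\xi_j$ independently from $q$. Let $\lambda_\xi=\lambda+n^{-1/2}h\xi$ on $[0,\tau)$, with no change beyond $\tau$. Then $|\lambda_\xi-\lambda|\le\rho\lambda$. The corresponding survival function $S_\xi$ of $Z$ satisfies
$$\gamma^{-1}S_Z\le S_\xi\le\gamma S_Z,\qquad S_\xi/\lambda_\xi\le\gamma S_Z/\lambda .$$

The likelihood is proportional to $\prod_i\lambda_\xi(Z_i)^{\delta_i}\exp(-\int_0^{Z_i}\lambda_\xi)$. Its ratio to the likelihood at $\xi=0$ is bounded above and below, and is smooth in $\xi$ with bounded derivatives. Recall the counting process identity
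$$\mathrm{Cov}\Big(\delta s(Z)-\int_0^Zs\lambda,\ \delta t(Z)-\int_0^Zt\lambda\Big)=\int st\,\lambda S_Z .\tag{11}$$
Applied under $\lambda_\xi$, it shows that the Fisher information of the sample is $\mathcal I(\xi)=(\int h_jh_kS_\xi/\lambda_\xi)_{j,k}\preceq\gamma J$.

The van Trees inequality (Gill and Levit, 1995) states that, for any statistic $\hat f$ and any linear map $L$,
$$\mathbb E\|\hat f-L\xi\|^2\ge\mathrm{Tr}\big(L(I+\mathbb E\,\mathcal I(\xi))^{-1}L^*\big),\tag{12}$$
where the expectations include the prior. Take $\hat f=\sqrt n(\hat\lambda-\lambda)$ and $L=h$. Then $n$ times the average risk is at least $\gamma^{-2}\mathrm{Tr}(h(I+J)^{-1}h^*)$. Since $Q\lambda=0$, the value of $nB_m$ under $\lambda_\xi$ is at most $\gamma\|Qh\xi\|^2$, whose mean is $\gamma v\|Qh\|_{\rm F}^2$. □

If $\lambda=0$ in $\mathbb H$, then $W_{m,K}=T_m=0$ and the theorem is trivial. Otherwise $\lambda>0$ a.e. on $[0,\tau)$. Denote by $w$ the left-hand side of (4), which we may assume finite.

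**(i) A finite dimensional bound.** For $\epsilon>0$, let $\sigma=\epsilon\lfloor\lambda/\epsilon\rfloor$ and $\chi=\mathbf 1_{\{\lambda\ge\epsilon\}}$. Let $F$ be spanned by the functions $t\mathbf 1_{\{\sigma=k\epsilon\}}$, with $t\in S_m$ and $k\ge1$. Then $F$ is finite dimensional, $\sigma$ acts invertibly on it, and $P_FP=\chi P$.

Let $\Gamma\succeq0$ be an operator on $F$. Identify $F$ with $\mathbb R^r$ through an orthonormal basis, and apply Lemma 5.1 with $h=\Gamma^{1/2}$. The functions $h_j/\lambda$ are bounded, so we can take $\rho=O(n^{-1/2})$, which is eventually smaller than $\rho_n$. Also, $J\preceq\Gamma^{1/2}\sigma^{-1}\Gamma^{1/2}$. Letting $n\to\infty$ and then $v\to1$, we get
$$\begin{aligned}w&\ge\mathrm{Tr}\big(\Gamma-\Gamma(\Gamma+\sigma)^{-1}\Gamma\big)-K\,\mathrm{Tr}(\Gamma Q_F)\\&=\min_A\Big\{\mathrm{Tr}(A\sigma A^*)+\mathrm{Tr}\Big(\Gamma\big[(I-A)^*(I-A)-KQ_F\big]\Big)\Big\}.\end{aligned}\tag{13}$$
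Here $Q_F=P_FQP_F$, and the minimum is over operators on $F$. It is reached at $A=\Gamma(\Gamma+\sigma)^{-1}$.

**(ii) Duality.** Consider the minimization of $\mathrm{Tr}(A\sigma A^*)$ on $F$ under the constraint $(I-A)^*(I-A)\preceq KQ_F+\epsilon I$. This program is convex, and $A=I$ is strictly feasible, so there is no duality gap. Since (13) holds for all $\Gamma\succeq0$, the dual value is at most $w$. Hence some feasible $A_\epsilon$ satisfies $\|A_\epsilon\sqrt\sigma\|_{\rm F}^2\le w$.

Extend $A_\epsilon$ by zero on $F^\perp$. As $PP_F=P\chi$, we have for all $f\in\mathbb H$
$$\begin{aligned}\|f-A_\epsilon f\|^2&\le K\|QP_Ff\|^2+\|f-P_Ff\|^2+\epsilon\|f\|^2\\&\le K\big(\|f\|^2-\|P\chi f\|^2\big)+\epsilon\|f\|^2 .\end{aligned}$$
The $A_\epsilon$ are thus uniformly bounded. Along a sequence $\epsilon\to0$, they converge in the weak operator topology to some $A$. Moreover $\chi f\to f$, and $\sqrt\sigma\to\sqrt\lambda$ uniformly. By weak lower semicontinuity of the norms, $A\in\mathcal A_K$ and $\|A\sqrt\lambda\|_{\rm F}^2\le w$. This proves (4).

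**(iii) Estimators in $S_m$.** Use the priors of step (i), and let $P^\xi$ be the projection on $S_m$ for the weight $S_\xi$. By Pythagoras' theorem, the regret for $K=1$ is $n\mathbb E\|\hat\lambda-P^\xi\lambda_\xi\|_{S_\xi}^2$. Uniformly in $\xi$,
$$\sqrt n(P^\xi\lambda_\xi-\lambda)=P^\xi h\xi=Ph\xi+o(1).$$
Apply (12) with $L=Ph$ and $\Gamma=sI$. Letting $n\to\infty$ and then $s\to\infty$ gives the lower bound $\mathrm{Tr}(PP_F\sigma P_FP)=\mathrm{Tr}(P\sigma P)$. It tends to $T_m$ as $\epsilon\to0$. □

### 5.3. Proof of Theorem 2.2

**Lemma 5.2.** *As $r\to\infty$, the minimum of $\|A\sqrt\lambda\|_{\rm F}^2$ over the $A\in\mathcal A_K$ such that $A=P_rAP_r$ tends to $W_{m,K}$.*

*Proof of Lemma 5.2.* Take $A\in\mathcal A_K$ with $\|A\sqrt\lambda\|_{\rm F}<\infty$. Let $\chi=\mathbf 1_{\{\lambda\ge\epsilon\}}$ and $F=\chi\mathbb H\oplus(1-\chi)S_m$. By (9), $A'=P_FAP_F$ belongs to $\mathcal A_K$. It is Hilbert–Schmidt, because $\|A\chi\|_{\rm F}\le\epsilon^{-1/2}\|A\sqrt\lambda\|_{\rm F}$ and $P_F-\chi$ has rank at most $m$. Splitting $\mathbb H$ according to $\chi$ gives
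$$\|A'\sqrt\lambda\|_{\rm F}^2\le\|A\sqrt\lambda\|_{\rm F}^2+m\epsilon\|A\|_{\rm op}^2 .$$
Finally, $P_rA'P_r$ belongs to $\mathcal A_K$ for $r\ge m$ and converges to $A'$ in Frobenius norm. Let $r\to\infty$ and then $\epsilon\to0$. □

In steps (i) and (ii) below, all population quantities refer to $\theta_n$.

**(i) The pilot sample.** On $[0,1/b)$, we have $S_Z\ge1/(eb)$. Expanding a polynomial $p$ of degree less than $N$ in the Legendre polynomials of this interval gives
$$|p(x)|\le\big(c_b(1+x)\big)^N\|p\|_{\mathbb L^2[0,1/b]},\qquad x\ge0 .$$
We square this bound and integrate it against $e^{-2x}$. This yields $\|\Psi_N^{-1}\|_{\rm op}\le e^{O(N\log N)}=n^{o(1)}$, uniformly on $\mathcal P_b$.

Consider the variables $\delta\varphi_j(Z)$ and $\int_0^Z\varphi_j\varphi_k$, for $j,k<N$, together with their pairwise products. There are $O(N^4)$ of them, all bounded by $2$. Let $\Omega_n$ be the event that all their pilot means are within $\varepsilon=n^{-1/3}$ of their expectations. By Hoeffding's inequality, $\mathbb P(\Omega_n^c)$ decreases faster than any power of $n$. The trimming and the bound $\|\widehat A\|_{\rm op}\le1+\sqrt K$ show that the loss is always bounded by a fixed power of $n$. So $\Omega_n^c$ contributes $o(1/n)$ to the risk.

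We now condition on a pilot sample in $\Omega_n$. We write $\tilde O(x)$ for a quantity of norm at most $n^{o(1)}x$, uniformly on $\Omega_n$ and $\mathcal P_b$. For large $n$, no trimming occurs. Let $G=(\langle\hat e_j,\hat e_k\rangle)_{j,k}$, and let $\Sigma'$ be the conditional covariance matrix of $\zeta_n$. Each $\zeta_i$ is a linear combination of the variables $\delta_i\varphi_j(Z_i)$ and $\int_0^{Z_i}\varphi_j\varphi_k$, with coefficients $\tilde O(1)$. Therefore
$$G-I=\tilde O(\varepsilon),\qquad\check\lambda-P\lambda=\tilde O(\varepsilon),\qquad\widehat\Sigma-\Sigma'=\tilde O(\varepsilon),\qquad\widehat\Sigma=\tilde O(1).$$

**(ii) Bias and variance.** Let $d$ and $s$ be the coordinates of $P_N\lambda-P\lambda$ and of $P\lambda-\check\lambda$ in the basis $\hat e$. Put $\Delta=\|P_N\lambda-P\lambda\|$. The conditional mean of $\zeta_n$ is $G(d+s)$. Since $Q_0s=0$, the constraint in (5) gives $(I-\widehat A)s=0$. So the difference between $P_N\lambda$ and the conditional mean of $\lambda_n^\star$ has coordinates
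$$(I-A_nG)(d+s)=(1-\eta)(I-\widehat A)d+A_n(I-G)(d+s).$$
As $\tilde O(\varepsilon)=o(\eta)$, the norm of this difference is at most $(1-\eta/2)\sqrt K\Delta+\tilde O(\varepsilon^2)$. By convexity, its square is at most
$$(1-\eta/2)K\Delta^2+\tilde O(\varepsilon^4/\eta),\qquad\text{where }\ \varepsilon^4/\eta=n^{-13/12}.$$
The conditional variance is
$$\frac{\mathrm{Tr}(GA_n\Sigma'A_n^*)}{n-n_1}=\frac{\mathrm{Tr}(\widehat A\widehat\Sigma\widehat A^*)+o(1)}{n}.$$
The remaining part of the loss is $\|\lambda-P_N\lambda\|^2=B_m-\Delta^2$. Adding the three terms, we obtain
$$R_{n,K}(\lambda_n^\star,\theta_n)\le\sup_{\Omega_n}\mathrm{Tr}(\widehat A\widehat\Sigma\widehat A^*)-\tfrac12n^{3/4}\Delta^2+o(1).\tag{14}$$

**(iii) Passage to the limit.** Fix $r>m$. For an $r\times r$ covariance matrix $\Sigma$, let $w_r(\Sigma)$ be the value of program (5) in dimension $r$. It is continuous in $\Sigma$, because the feasible set is compact. Extending matrices by zero shows that $\mathrm{Tr}(\widehat A\widehat\Sigma\widehat A^*)\le w_r(\widehat\Sigma_r)$, where $\widehat\Sigma_r$ is the upper left block of $\widehat\Sigma$.

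The variables of step (i) are bounded functions of $(X,C)$. They are continuous outside the set $\{X=C<\infty\}$, which is null under $\theta$. Hence their expectations under $\theta_n$ converge to those under $\theta$. The matrix $\widehat\Sigma_r$ is a continuous function of finitely many of their pilot means. So it converges, uniformly on $\Omega_n$, to a matrix $\Sigma_r$ determined by $\theta$.

Suppose that $\theta$ is well specified. By (11), $\Sigma_r$ is the matrix of $P_r\lambda P_r$ in the Gram–Schmidt basis of $S_r$ under $\theta$. Then (14) gives $\limsup_nR_{n,K}\le w_r(\Sigma_r)$, and we conclude with Lemma 5.2.

Otherwise, we can choose $r$ such that $\|P_r\lambda-P\lambda\|>0$ under $\theta$. This norm depends continuously on the law, and under $\theta_n$ it is at most $\Delta$ as soon as $N\ge r$. Thus $\liminf_n\Delta>0$, and the right-hand side of (14) tends to $-\infty$. □

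### 5.4. Proof of Corollary 2.1

Assume (6), and let $\theta\in\mathcal P_b$ be well specified. The sets $U(\theta,\rho_n)$ eventually lie in $\mathcal P_{2b}$, and they shrink to $\theta$. Theorem 2.1 and the continuity of $V$ give $V(\theta)\ge W_{m,K}(\theta)$.

Conversely, assume this inequality at all well specified laws. If $\lambda_n^\star$ did not satisfy (6), there would be $b$, $\epsilon>0$ and $\theta_n\in\mathcal P_b$ with $R_{n,K}(\lambda_n^\star,\theta_n)\ge V(\theta_n)+\epsilon$ for infinitely many $n$. By compactness, a subsequence of these laws converges. This contradicts Theorem 2.2. □

### 5.5. Proof of Proposition 2.2

The implied constants depend only on $m$. Put $p=\epsilon^{2m-1/2}$. Since $\int\lambda=1$, we have $S_Z\asymp1$ on $[0,\epsilon)$ and $S_Z\asymp p$ on $[\epsilon,1)$. With $t(x)=x^{m-1}e^{-x}$,
$$T_m\ge\frac{\langle t,\lambda t\rangle}{\|t\|^2}\gtrsim\frac{p}{\epsilon^{2m-1}+p}\gtrsim\sqrt\epsilon .$$

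Let $(e_j)$ be an orthonormal basis of $S_m$ which diagonalizes $P\mathbf 1_{[\epsilon,1)}P$. We can write
$$e_j=\cos\alpha_j\,e_j^-+\sin\alpha_j\,e_j^+,\qquad0<\alpha_j<\pi/2,$$
where $e_j^-$ is supported by $[0,\epsilon)$, $e_j^+$ is supported by $[\epsilon,1)$, and these $2m$ functions are orthonormal. By scaling, every $t\in S_m$ satisfies $\sup_{[0,1]}t^2\lesssim\epsilon^{1-2m}\int_0^\epsilon t^2$. Hence $\sin^2\alpha_j\lesssim p\,\epsilon^{1-2m}=\sqrt\epsilon$.

Set $\bar e_j=-\sin\alpha_j\,e_j^-+\cos\alpha_j\,e_j^+$ and
$$Af=\sum_j\big(\langle f,e_j^-\rangle e_j^-+\langle f,e_j^+-\bar e_j\rangle e_j^+\big).$$
The operator $I-A$ maps $e_j$ to $0$ and $\bar e_j$ to $e_j^+$. It is the identity on the orthogonal complement of these functions. So $A\in\mathcal A_1$. Since $\lambda\le\epsilon$ on $[0,\epsilon)$ and $\lambda\le1$,
$$W_m\le\|A\sqrt\lambda\|_{\rm F}^2\le\sum_j\big(2\epsilon+(1-\cos\alpha_j)^2\big)\le\sum_j\big(2\epsilon+\sin^4\alpha_j\big)\lesssim\epsilon .\qquad\square$$

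### 5.6. Proof of Proposition 3.1

**(i)** The numbers $T_m$ increase to the trace of multiplication by $\lambda$ on $\mathbb H$. This trace is infinite, because the operator is bounded below on an infinite dimensional subspace.

If $x=\tan^2(\omega/2)$, then $\cos\omega=(1-x)/(1+x)$. So $\cos k\omega=r_k(x)$, where $r_k$ is a polynomial of degree at most $k$ divided by $(1+x)^k$, and $|r_k|\le1$ on $\mathbb R^+$. If $t=pe^{-x}\in S_m$ and $(1+x)^k$ divides $p$, then $r_kt\in S_m$. Hence $Qr_kP$ has rank at most $k$ and operator norm at most $1$, whatever the weight $S_Z$. Summing over $k$ bounds the trace norm:
$$\|Q\lambda P\|_1\le c(\lambda).\tag{15}$$
For $A\in\mathcal A_K$, we have $AP=P$. So $PA=P+E$, where $E=-P(I-A)Q$ and $\|E\|_{\rm op}\le\sqrt K$. Therefore
$$\|A\sqrt\lambda\|_{\rm F}^2\ge\|(P+E)\sqrt\lambda\|_{\rm F}^2\ge T_m+2\,\mathrm{Tr}(EQ\lambda P)\ge T_m-2\sqrt K\,c(\lambda).$$
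The strict inequality $W_{m,K}<T_m$ comes from Proposition 2.1.

**(ii)** We use Rakhmanov's theorem (Simon, 2011, Theorem 1.4.2). For an integrable weight which is positive a.e. on $[0,\tau]$, it states that the diagonal and off-diagonal entries of the Jacobi matrix $\mathcal J$ of the orthonormal polynomials tend to $\tau/2$ and $\tau/4$.

For such a weight $\mu$, let $k_m$ be the kernel of the projection on polynomials of degree less than $m$. Set
$$v_m(g)=\frac12\iint(g(x)-g(y))^2k_m(x,y)^2\mu(x)\mu(y)\,dx\,dy .$$
This is $\|QgP\|_{\rm F}^2$, computed in $\mathbb L^2(\mu)$ for that projection. We claim that, for $g\in C^1[0,\tau]$,
$$v_m(g)\le\tau^2\|g'\|_\infty^2,\qquad v_m(g)\to v(g):=\sum_{k\ge1}k\,\hat g_k^2,\tag{16}$$
where $\hat g_k=(2\pi)^{-1}\int_0^{2\pi}g(\tau(1+\cos\omega)/2)e^{-ik\omega}d\omega$.

The bound holds because $v_m(x\mapsto x)=\mathcal J_{m-1,m}^2\le\tau^2$. If $g$ is a polynomial, $v_m(g)=\sum_{j<m\le l}g(\mathcal J)_{jl}^2$ involves a bounded number of entries, with indices near $m$. By Rakhmanov's theorem, those with $l-j=k$ tend to $\hat g_k$, and there are $k$ of them. This gives the limit for polynomials. It extends to $C^1[0,\tau]$ by density, since $\sqrt{v_m}$ and $\sqrt v$ are seminorms bounded by $\tau\|g'\|_\infty$.

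Now let $\psi(s)=\log\det\Psi_m[e^{sg_u}]$. Differentiation gives $\psi'(0)=\mathrm{Tr}(Pg_uP)$ and $\psi''(s)=v_m(g_u)$, where the weight is $\mu=e^{-2x+sg_u}S_Z$. So the integrand of (10) is $\int_0^1(1-s)\psi''(s)ds$. As $\lambda$ is positive on $[0,\tau]$, we have $\|g_u'\|_\infty\lesssim(1+u^2)^{-1}$. By (16) and dominated convergence,
$$T_m-W_m\to\frac1\pi\int_0^\infty v(g_u)\,du .$$
Parseval's identity gives
$$v(g_u)=\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\Big(\log\frac{u^2+\ell(\omega)^2}{u^2+\ell(\omega')^2}\Big)^2\frac{d\omega\,d\omega'}{|e^{i\omega}-e^{i\omega'}|^2}.$$
Finally, for $0<x<y$,
$$\begin{aligned}\int_0^\infty\Big(\log\frac{u^2+y^2}{u^2+x^2}\Big)^2du&=\iint_{[x,y]^2}\int_0^\infty\frac{4st\,du}{(u^2+s^2)(u^2+t^2)}\,ds\,dt\\&=\iint_{[x,y]^2}\frac{2\pi}{s+t}\,ds\,dt=4\pi D(x,y).\end{aligned}$$
Formula (7) follows from Fubini's theorem. □

### 5.7. Proof of Theorem 3.1

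Let $(e_j)$ be an orthonormal basis of $S_m$ which diagonalizes $P\lambda Q\lambda P$, with eigenvalues $s_j^2$, $s_j\ge0$. By (15), $\sum_js_j\le c(\lambda)$. Set
$$d_j=\sqrt K\,s_j+1/m,\qquad h_j=\lambda e_j/\sqrt{d_j}.$$
Since $\sum_je_j^2\le2m\|\Psi_m^{-1}\|_{\rm op}$, the Cauchy–Schwarz inequality gives
$$\sum_j|h_j|\le\lambda\,\big(2m^3\|\Psi_m^{-1}\|_{\rm op}\big)^{1/2}.$$
So Lemma 5.1 applies with $a=\pi$, $v\le2$ and the stated $\rho$.

Let $M=P\lambda P$ and $d=\mathrm{diag}(d_j)$, both acting on $S_m$. Then $J=d^{-1/2}Md^{-1/2}$. We have $P\lambda^2P\succeq M^2$ and $M(M+d)^{-1}M=M-d+d(M+d)^{-1}d$. Hence
$$\mathrm{Tr}\big(h(I+J)^{-1}h^*\big)=\mathrm{Tr}\big((M+d)^{-1}P\lambda^2P\big)\ge\mathrm{Tr}\,M-\mathrm{Tr}\,d\ge T_m-1-\sqrt K\,c(\lambda).$$
Moreover,
$$K\|Qh\|_{\rm F}^2=K\sum_js_j^2/d_j\le\sqrt K\,c(\lambda).$$
This proves (8).

For the last assertion, note that on $U(\theta,\rho)$ the weights $S_Z$ and $\lambda S_Z$ change by factors between $\gamma^{-1}$ and $\gamma$. Thus $T_m(\theta')\le\gamma^2T_m(\theta)$. The stated risk bound and (8) would imply
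$$(\gamma^{-2}-\kappa\gamma^2)\,T_m(\theta)\le c'+1+3\gamma\sqrt K\,c(\lambda),$$
where we may assume $\kappa\ge0$. This is impossible for large $n$, because $\gamma\to1$ and $T_m(\theta)\to\infty$. □
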